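# SHARP RATES FOR FACTOR LEARNING PORTFOLIO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much utility is lost when a policy that trades every $\Delta t$ units of time is learned under a continuous-time stochastic factor model. For factor learning portfolio optimization (FaLPO), the gap to the best discrete-time policy is known to vanish as $\Delta t\to0$, but no rate is known. We prove that the gap is $O(\Delta t^2)$, one order smaller than the cost of discrete trading itself. More generally, if the coefficients have $\alpha$-Hölder derivatives, the gap is $O(\Delta t^{1+\alpha})$, and this order is optimal for every $\alpha\in(0,1]$. The results allow incomplete markets, degenerate factors, and binding convex constraints, and they assume no regularity of the value function. They cover all power utilities, logarithmic utility, and exponential utility with bounded long positions. In particular, they apply to the Kim–Omberg model. We also obtain a rate for the learned policy and a finite-sample bound with an explicit discretization term.

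## 1 INTRODUCTION

Portfolio optimization with stochastic factors is usually modeled in continuous time and carried out in discrete time. FaLPO, introduced in [FaLPO], connects the two. It learns a discrete-time policy within a functional form derived from a continuous-time model, and regularizes the learning by model calibration. Its main guarantee (Theorem 4.1 there) is

$$\lim_{\Delta t\to0}\big(V^*_{\Delta t}-V(\theta^*_{\Delta t})\big)=0, \tag{1}$$

where $V^*_{\Delta t}$ is the best discrete-time performance and $\theta^*_{\Delta t}$ maximizes the FaLPO objective.

There are three obstacles to a sharp version of (1). First, its proof compares FaLPO with an investor who trades continuously. That investor's advantage is typically of order $\Delta t$ (Rogers, 2001; Ekren et al., 2018), so this comparison cannot give more than first order. Second, (1) assumes a linearly bounded utility, and it assumes that the unconstrained optimal policy stays admissible when sampled. These conditions exclude the Kim–Omberg model, which is the main example of [FaLPO]. Third, restoring admissibility requires constraints. The optimal policy then has kinks, which obstruct a Taylor expansion of the value function in $\Delta t$.

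The closest quantitative results are of two kinds. For diffusions, Pham et al. (2026) bound the gap between a sampled continuous-time policy and the discrete-time optimum by $O(\Delta t|\log\Delta t|)$. They treat entropy-regularized problems with uncontrolled, nondegenerate volatility. For jump processes with finitely many states, Zhong & Ouyang (2026) obtain an $O(\Delta t^2)$ gap. We know of no second-order result for diffusion factor models.

This work makes four contributions.

1. We replace (1) by the bound $O(\Delta t^{1+\alpha})$, which is $O(\Delta t^2)$ for smooth models, and we give a rate for the policy itself (Theorem 4.1).
2. We prove a matching lower bound for every $\alpha\in(0,1]$ (Theorem 4.2).
3. We show that averaging the model over each trading period gives $O(\Delta t^2)$ with no Hölder condition (Theorem 4.3).
4. We carry the rate over to the finite-sample bound (Theorem 4.4).

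The main idea concerns the loss from discrete trading. This loss has size $\Delta t$, so the martingale of its conditional expectations has quadratic variation of size $\Delta t^2$. A competing policy can gain no more than this quadratic variation by hedging the loss. The argument needs no derivative of a discrete-time value function. Appendix A discusses related literature and the origin of our tools.

## 2 BACKGROUND

In this section, we describe the market, the optimization problem, and FaLPO. We write $h=\Delta t=T/M$, $t_k=kh$, and $I_k=[t_k,t_{k+1}]$. Sums over $k$ run from $0$ to $M-1$.

### 2.1 STOCHASTIC FACTOR MODELS

Let $W$ be a $d_W$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. We write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$, and $\mathbb E_k$ for $\mathbb E_{t_k}$. The interest rate is zero. The $d_S$ prices and $d_X$ factors satisfy

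$$\frac{dS^i_t}{S^i_t}=\mu^i(X_t)\,dt+\sum_j\sigma^{ij}(X_t)\,dW^j_t,\qquad dX_t=b(X_t)\,dt+a(X_t)\,dW_t,\qquad X_0=x_0 .$$

Put $\Sigma=\sigma\sigma^\top$, and abbreviate $\mu_t=\mu(X_t)$, and similarly for the other coefficients.

**ASSUMPTION 2.1** The functions $\mu,\sigma,b,a$ are continuously differentiable, and $\Sigma$ is invertible. A constant $C_0$ bounds their first derivatives, the functions $\sigma,a,\Sigma^{-1}$, and the vectors $x_0,\mu(x_0),b(x_0)$.

**ASSUMPTION 2.2** For some $\alpha\in(0,1]$, the first derivatives of $\mu$, $\Sigma$, and $\sigma a^\top$ are globally $\alpha$-Hölder.

Assumption 2.1 is in force throughout. The drifts may be unbounded. The matrix $a$ may be degenerate, so time can be one of the factors.

### 2.2 PORTFOLIO OPTIMIZATION

**Problem Formulation** Fix an initial wealth $z_0$, a risk aversion $\gamma>0$, and a nonempty compact convex set $K$ of positions. We treat two cases together.

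- *Power and logarithmic utility* ($\kappa=1$). Here $U(z)=z^{1-\gamma}/(1-\gamma)$, or $U(z)=\log z$ if $\gamma=1$, and $z_0>0$. Positions are fractions of the wealth $Z$. The set $K$ lies in $\mathbb S=\{y:y\ge0,\ \sum_iy^i\le1\}$. Put $\ell=\log Z$.
- *Exponential utility* ($\kappa=0$). Here $U(z)=-e^{-\gamma z}/\gamma$. Positions are amounts of money, and $K\subset[0,\infty)^{d_S}$. Put $\ell=Z$.

Let $p=\kappa-\gamma$. Then $U(Z)=u(\ell)$, where $u(\ell)=e^{p\ell}/p$ if $p\ne0$ and $u(\ell)=\ell$ if $p=0$. A position process $w$ gives

$$d\ell^w_t=w_t^\top(\mu_t\,dt+\sigma_t\,dW_t)-\tfrac\kappa2\,w_t^\top\Sigma_tw_t\,dt. \tag{2}$$

**Discrete- and Continuous-Time Policies** A continuous-time policy is a progressively measurable $K$-valued process $w$. A discrete-time policy $\pi$ chooses an $\mathcal F_{t_k}$-measurable $\pi_k\in K$ and keeps the numbers of shares fixed on $I_k$. Its position on $I_k$ is therefore

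$$w^i_t=\frac{\pi^i_k(1+R^i_t)}{1+\kappa\pi_k^\top R_t},\qquad R^i_t=\frac{S^i_t}{S^i_{t_k}}-1. \tag{3}$$

Let $V(\pi)=\mathbb E\,U(Z_T^\pi)$, and let $V_h^*$ be its supremum over discrete-time policies. We compare policies using

$$\operatorname{dist}(\pi,\pi')=\mathbb E\Big[\Big(h\sum_k|\pi_k-\pi'_k|^2\Big)^{1/2}\Big].$$

### 2.3 FACTOR LEARNING PORTFOLIO OPTIMIZATION

FaLPO observes adapted features $Y_t$. It forms a policy $\pi^\theta$ by inserting a learned representation $\phi(Y_t;\theta_\phi)$ of the factors into the functional form of the continuous-time optimal policy. Writing $V(\theta)=V(\pi^\theta)$, it solves

$$\theta_h^*\in\arg\max_{\theta\in\mathcal A}H(\theta),\qquad H(\theta)=(1-\lambda)V(\theta)+\lambda L(\theta).$$

Here $L$ is a calibration objective, $\lambda\in[0,1)$, and every $\theta\in\mathcal A$ gives a $K$-valued policy.

## 3 AN ADMISSIBLE POLICY FUNCTIONAL FORM

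We identify the functional form that FaLPO should use. The proofs are in Appendix C.

### 3.1 ADMISSIBILITY

For power utility, [FaLPO] calls a policy admissible if its wealth stays positive. In discrete time this is a portfolio constraint.

**PROPOSITION 3.1** Adapted fractions $(\pi_k)$ keep wealth positive almost surely if and only if $\pi_k\in\mathbb S$ almost surely for all $k$.

Thus $K=\mathbb S$ imposes no additional restriction, and $V_h^*$ is then the benchmark in (1).

### 3.2 POLICY FUNCTIONAL FORM

**PROPOSITION 3.2** The continuous-time problem has a unique optimal policy $\pi^*$. There is a continuous adapted process $P$ such that

$$\pi_t^*=\arg\max_{y\in K}F_t(y),\qquad F_t(y)=y^\top m_t-\tfrac\gamma2\,y^\top\Sigma_ty,\qquad m_t=\mu_t+p\,\sigma_ta_t^\top P_t. \tag{4}$$

For each $t<T$, we have $\pi_t^*=\Pi(t,X_t)$ for a Borel function $\Pi(t,\cdot)$.

The *sampled policy* is $\hat\pi_k=\pi^*_{t_k}$. As in [FaLPO], we assume that the model is well specified.

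**ASSUMPTION 3.3** Some $\theta^*\in\mathcal A$ satisfies $\pi^{\theta^*}=\hat\pi$.

Suppose that the assumptions of [FaLPO] hold for a power utility. Their unconstrained optimizer is continuous, and its samples on all fine grids lie in $\mathbb S$ by Proposition 3.1. It is therefore $\mathbb S$-valued and equals $\pi^*$. In that case our functional form is the same as theirs.

### 3.3 EXAMPLE

In the Kim–Omberg model, $\mu(x)=x$, $b$ is affine, and $\sigma,a$ are constant. If $\Sigma$ is invertible, Assumptions 2.1 and 2.2 hold with $\alpha=1$, for every dimension, correlation, and horizon. The policy $\pi_t^*$ is the projection of $\gamma^{-1}\Sigma^{-1}(X_t+p\sigma a^\top P_t)$ onto $K$ in the norm defined by $\Sigma$. It is explicit when $p=0$ or $\sigma a^\top=0$. Remark E.1 shows that the projection is needed: for the unprojected affine form, (1) can fail.

## 4 THEORY

We give asymptotic and non-asymptotic guarantees. The positive constants $c,C$ depend only on $C_0,T,K,\kappa,\gamma,z_0$, and the dimensions. When Assumption 2.2 is used, they also depend on its constants.

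### 4.1 ASYMPTOTIC ANALYSIS

Define the calibration defect

$$\varepsilon_L=\sup_{\theta\in\mathcal A}L(\theta)-L(\theta^*).$$

The analysis in [FaLPO] assumes $\varepsilon_L=0$. Its implementation uses a square loss for which this need not hold. That loss has the form

$$L(\theta)=-\frac1M\sum_k\mathbb E\big|\log S_{t_{k+1}}-\log S_{t_k}-\chi_k(\theta)\big|^2,\qquad \chi_k(\theta^*)=h\big(\mu_{t_k}-\tfrac12\operatorname{diag}\Sigma_{t_k}\big), \tag{5}$$

where each $\chi_k(\theta)$ is $\mathcal F_{t_k}$-measurable. Our main theorem covers both cases.

**THEOREM 4.1** Under Assumptions 2.1, 2.2, and 3.3, for all $h=T/M$ and $\lambda\in[0,1)$,

$$\max\Big\{V_h^*-V(\theta_h^*),\ \ c\operatorname{dist}(\pi^{\theta_h^*},\hat\pi)^2\Big\}\le Ch^{1+\alpha}+\frac{\lambda\,\varepsilon_L}{1-\lambda}.$$

For the loss (5), $\varepsilon_L\le Ch^{3+\alpha}$. Consequently, if $\varepsilon_L=0$, or if $L$ is (5) and $\lambda\le1-h^2$, then

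$$0\le V_h^*-V(\theta_h^*)\le Ch^{1+\alpha}.$$

For the Kim–Omberg model, the performance gap is thus $O(h^2)$ and the policy error is $O(h)$.

The exponent is optimal, even if FaLPO may tune a slope and an intercept freely at every date.

**THEOREM 4.2** Fix $\alpha\in(0,1]$, a horizon $T$, any of the utilities above, and $K=[0,1]$. There is a market with one asset and one factor such that:

1. Assumptions 2.1 and 2.2 hold, and the coefficients are smooth if $\alpha=1$.
2. $\pi_t^*=\varphi(X_t)$ for a Lipschitz function $\varphi$ with values in $[1/4,3/4]$.
3. For all small $h$, every $K$-valued policy $\pi_k=s_k\varphi(X_{t_k})+s_k'$ with deterministic $s_k,s_k'$ satisfies $V_h^*-V(\pi)\ge ch^{1+\alpha}$.

For power utility with $\gamma<1$, these markets also meet the regularity, growth, and admissibility assumptions of [FaLPO]. Hence some smoothness beyond those assumptions is necessary for second order.

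The loss of order for $\alpha<1$ comes from evaluating $F$ at a single time. Define the *averaged policy* by

$$\bar\pi_k=\arg\max_{y\in K}\bar F_k(y),\qquad \bar F_k(y)=\frac1h\,\mathbb E_k\int_{I_k}F_t(y)\,dt.$$

**THEOREM 4.3** Under Assumption 2.1 alone, every discrete-time policy $\pi$ satisfies

$$V(\pi)\le V(\bar\pi)+Ch^2-c\operatorname{dist}(\pi,\bar\pi)^2.$$

In particular, $V_h^*-V(\bar\pi)\le Ch^2$.

Theorems 4.1 and 4.3 are proved in Appendix D, and Theorem 4.2 in Appendix E.

### 4.2 NON-ASYMPTOTIC ANALYSIS

We use the local setting of Theorem 4.2 in [FaLPO]. Let $H$ be differentiable and $\nu$-strongly concave on a closed convex set $\mathcal B\subseteq\mathcal A$, with maximizer $\theta^\dagger$ on $\mathcal B$. Assume that a batch of $B$ trajectories gives a conditionally unbiased gradient estimate with second moment at most $C_1+C_2/B$. Run projected stochastic gradient ascent from $\theta_1\in\mathcal B$ with step sizes $2/(\nu(n+1))$, and set $\bar\theta=\frac2{N(N+1)}\sum_{n=1}^Nn\theta_n$.

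**THEOREM 4.4** In this setting, under the assumptions of Theorem 4.1,

$$\mathbb E\big[V_h^*-V(\bar\theta)\big]\le Ch^{1+\alpha}+\frac{\lambda\varepsilon_L+H(\theta^*)-H(\theta^\dagger)}{1-\lambda}+\frac{2(C_1+C_2/B)}{(1-\lambda)\nu(N+1)}.$$

The first term replaces the unquantified discretization term of [FaLPO], which is at least the full cost of discrete trading. The difference $H(\theta^*)-H(\theta^\dagger)$ is nonpositive when $\theta^*\in\mathcal B$. The last term has no factor $\log N$; that gain is due to the averaging scheme of Lacoste-Julien et al. (2012). The proof is in Appendix F.

## 5 EPILOGUE

**Conclusion** A continuous-time functional form costs a discrete-time investor much less than discrete trading does. The gap is of second order in smooth factor models, and $1+\alpha$ is the exact worst-case exponent on the Hölder scale.

**Limitations** Our hypotheses do not contain all those of [FaLPO]. We drop its growth and admissibility conditions and relax exact calibration. However, we treat only the utilities of Section 2.2 and need bounded, nondegenerate asset volatility, which excludes Heston-type models. For exponential utility, the policy and the benchmark obey the same position limit, and the constants depend on it. When constraints bind, $\Pi$ generally has no closed form, and Assumption 3.3 requires the policy class to contain it. Theorem 4.4 retains the local concavity assumption.

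# APPENDIX

## A RELATED LITERATURE

### A.1 DISCRETE TRADING

Rogers (2001) studies small trading intervals in the Black–Scholes market, where the problem reduces to a single period. We claim no novelty for that case. Ekren et al. (2018) analyze the leading cost of rebalancing in factor models. It is known that discrete trading with positive wealth approximates a *constrained* continuous-time problem (Bäuerle et al., 2012; Temme, 2012; Kardaras & Platen, 2013). Proposition 3.1 records the underlying fact in our setting.

### A.2 STOCHASTIC CONTROL AND REINFORCEMENT LEARNING

Jakobsen et al. (2019) compare piecewise constant controls with continuous ones. They obtain order $1/4$, and order one under additional smoothness. Jia et al. (2025) prove first-order weak convergence for sampled randomized policies. Our benchmark is instead the discrete-time optimum, as in Pham et al. (2026) and Zhong & Ouyang (2026).

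Zhong & Ouyang balance a small linear gain against a quadratic penalty in each period, and our final step does the same. Their estimates come from Bellman equations on a finite state space. Ours come from the square-function bounds in Lemmas D.1 and D.2.

### A.3 ORIGIN OF THE TOOLS

Identity (10) is the martingale optimality principle, as used by Hu et al. (2005). Formula (8) is an adjoint representation of a familiar type (Ocone & Karatzas, 1991; Ankirchner et al., 2007; Huh et al., 2026). We derive it by the perturbation method of Bismut (1981). The telescoping in Lemma D.3 is the performance difference identity of Kakade & Langford (2002). Conditional time averages and $L^2$ time regularity are standard in the numerical analysis of BSDEs (Zhang, 2004).

## B MOMENT ESTIMATES

### B.1 DEFINITIONS

A random variable is *tame* if, for each $q<\infty$, its $L^q$ norm is bounded in terms of $q$ and the data listed in Section 4. The bound must be uniform in $h$ and in the policies considered. The symbol $\Xi\ge1$ denotes a tame variable that may change from line to line. It does not depend on $k$ or $t$, and it need not be adapted.

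We use three classical inequalities, valid for $1<q<\infty$ (see Burkholder, 1973).

- **(M1)** $\|\sup_t\mathbb E_t|\xi|\|_q\le C_q\|\xi\|_q$. In particular, $\sup_t\mathbb E_t\Xi$ is tame.
- **(M2)** $\|\sum_k\mathbb E_kz_k\|_q\le C_q\|\sum_kz_k\|_q$ for arbitrary random variables $z_k\ge0$.
- **(M3)** A martingale $(\mathcal M_j)_{j\le n}$ satisfies $\|(\sum_j|\mathcal M_{j+1}-\mathcal M_j|^2)^{1/2}\|_q\le C_q\|\mathcal M_n\|_q$.

A process is *regular* if, on each $I_k$, it is an Itô process whose value, drift, and diffusion coefficient are bounded by $\Xi$. It may restart at grid points. Products of regular processes are regular.

An Itô process $d\xi=\mathsf b\,dt+\mathsf v\,dW$ on $[0,T]$ belongs to $\mathcal S_2$ if $|\xi_0|+\int_0^T(|\mathsf b|^2+|\mathsf v|^2)\,dt$ is tame. By the product rule, multiplication by a continuous regular process preserves $\mathcal S_2$.

Let $J_t=\partial X_t/\partial x_0$. For a discrete-time policy with position (3), define on $I_k$

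$$r_t=\frac{R_t}{1+\kappa\pi_k^\top R_t},\qquad D_t=\frac{\operatorname{diag}(1+R_t)}{1+\kappa\pi_k^\top R_t}-\kappa\,r_tw_t^\top.$$

Itô's formula gives

$$dr_t=D_t\big[(\mu_t-\kappa\Sigma_tw_t)\,dt+\sigma_t\,dW_t\big]. \tag{6}$$

We write $\mathbf R_k$ and $\mathbf r_k$ for the values of $R$ and $r$ at the end of $I_k$.

### B.2 LEMMAS

**LEMMA B.1** If $\xi$ is regular, then for $t\in I_k$ and each $q\ge1$,

$$|\mathbb E_k[\xi_t-\xi_{t_k}]|\le\Xi h,\qquad \mathbb E_k\sup_{s\in I_k}|\xi_s-\xi_{t_k}|^q\le\Xi h^{q/2}.$$

If $\xi$ is regular or belongs to $\mathcal S_2$, then $\sum_k\int_{I_k}|\xi_t-\xi_{t_k}|^2dt\le\Xi h$.

*Proof.* The first two bounds follow from the Itô decomposition, the conditional Burkholder–Davis–Gundy (BDG) inequality, and (M1). For regular $\xi$, the third then follows from Minkowski's inequality.

For $\xi\in\mathcal S_2$, write the sum as $\int_0^h\sum_k|\xi_{t_k+s}-\xi_{t_k}|^2ds$. The inner sum is tame uniformly in $s$. Indeed, its drift part is at most $(\int_0^T|\mathsf b|\,dt)^2$, and (M3) and BDG control its martingale part. Minkowski's inequality finishes the proof. □

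**LEMMA B.2**

1. The processes $X,J,J^{-1},R$ are regular. If $w$ is bounded by a fixed constant, then $\exp(\sup_t|\ell_t^w|)$ is tame.
2. For a discrete-time policy, $w,r,D$ are regular, and $|w_t-\pi_k|+|r_t|+|D_t-\mathrm{Id}|\le\Xi|R_t|$ on $I_k$.
3. Let $\Omega_1=\{\sup_t|R_t|\le1\}$. Then $\mathbb P(\Omega_1^c)\le C_qh^q$ for every $q$. For a discrete-time policy,

$$\max_k\sup_{t\ge t_k}e^{p(\ell_t-\ell_{t_k})}\le\Xi,\qquad \mathbf 1_{\Omega_1}\exp\big(\sup_t|\ell_t|\big)\le\Xi. \tag{7}$$

*Proof.* The supremum of a stochastic integral with bounded integrand has Gaussian tails. By Gronwall's inequality, so does $\sup_t|X_t|$. The same then holds for $\sup_t|\log(S^i_t/S^i_0)|$, and for $\sup_t|\ell_t^w|$ when $w$ is bounded. The processes $J$ and $J^{-1}$ solve linear equations with bounded coefficients. This proves part 1.

Part 2 follows from Itô's formula and the bound $1+\kappa\pi_k^\top R_t\ge\min\{1,\min_i(1+R^i_t)\}\ge1/\Xi$.

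The bound on $\mathbb P(\Omega_1^c)$ follows from Lemma B.1 and a union bound. If $\kappa=1$, the position (3) stays in $\mathbb S$, so part 1 gives (7). Suppose $\kappa=0$. Then $p<0$, $\pi_k\ge0$, and $R^i\ge\log(1+R^i)$. Thus $\ell_t-\ell_{t_k}$ is at least the integral over $[t_k,t]$ of the bounded step process $\pi$ against $\log S$. This gives the first bound in (7). On $\Omega_1$, the process $\ell$ agrees with the one generated by the bounded position $w_t\mathbf 1_{\{|R_t|\le1\}}$. This gives the second. □

## C EXTENDED RESULTS FOR SECTION 3

### C.1 PROOF OF PROPOSITION 3.1

We have $1+\pi_k^\top R_t=(1-\sum_i\pi_k^i)+\sum_i\pi^i_k(1+R^i_t)$, so the condition is sufficient. For necessity, it is enough to show that the end-of-period value of $\xi_t=\log(1+R_t)$ has full support conditionally on $\mathcal F_{t_k}$.

Fix $y\in\mathbb R^{d_S}$ and $n\ge1$. Change measure on $I_k$ so that $\xi$ has drift $n(y-\xi_t)$. The Girsanov kernel is

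$$\sigma_t^\top\Sigma_t^{-1}\big(n(y-\xi_t)-\mu_t+\tfrac12\operatorname{diag}\Sigma_t\big).$$

Its supremum has Gaussian tails, so Novikov's condition holds on short subintervals and the new measure is equivalent to $\mathbb P$. Under it, the conditional second moment of $\xi_{t_{k+1}}-y$ is at most $e^{-2nh}|y|^2+C/n$. Taking $n$ large shows that any given ball around $y$ has positive conditional probability. Apply this to all rational balls. □

### C.2 PROOF OF PROPOSITION 3.2

We also prove that $P\in\mathcal S_2$ and establish identity (10).

**Step 1: existence.** Describe a policy by its invested amounts $y$, where $y=Zw$ if $\kappa=1$ and $y=w$ if $\kappa=0$. Wealth is $Z_t=z_0+\int_0^ty^\top(\mu\,ds+\sigma\,dW)$. This is an affine function of $y$, continuous from $L^2(dt\times\mathbb P)$ to the norm $\mathbb E\sup_t|\cdot|$.

The feasible amounts form a bounded convex set. This set is closed. For $\kappa=1$, a limiting wealth stays positive by Lemma B.2 and Fatou's lemma, and the constraint $y/Z\in K$ passes to the limit. The objective is concave, and it is continuous by uniform integrability. Weak compactness gives a maximizer $\pi^*$, with associated processes $Z^*$ and $\ell^*$.

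For any maximizing sequence,

$$\mathbb E\Big[U\big(\tfrac12(Z_T^n+Z_T^*)\big)-\tfrac12U(Z_T^n)-\tfrac12U(Z_T^*)\Big]\to0.$$

Strict concavity and tightness of $\ell^n_T$ imply $Z_T^n\to Z_T^*$ in probability. By Lemma B.2, $u(\ell_T^n)\to u(\ell_T^*)$ in $L^2$.

**Step 2: the process $P$.** Set $\Psi_t=\mathbb E_te^{p\ell_T^*}$ and $\Gamma_t=\int_0^tJ_s^\top d\Lambda_s$, where

$$d\Lambda^j_t=\pi_t^{*\top}\big(\partial_j\mu(X_t)\,dt+\partial_j\sigma(X_t)\,dW_t\big)-\tfrac\kappa2\,\pi_t^{*\top}\partial_j\Sigma(X_t)\,\pi^*_t\,dt.$$

Define

$$P_t=(J_t^{-1})^\top\big(\Psi_t^{-1}\mathbb E_t[\Psi_T\Gamma_T]-\Gamma_t\big). \tag{8}$$

By Jensen's inequality and (M1), the suprema of $\Psi$, $\Psi^{-1}$, and $|P|$ are tame. We claim that

$$d\Psi_t=p\,\Psi_t\,(\sigma_t^\top\pi_t^*+a_t^\top P_t)^\top dW_t. \tag{9}$$

This is trivial for $p=0$. For $p\ne0$, write $d\Psi=\psi^\top dW$. Take $\mathsf e=\xi\mathbf 1_{(s,s']}$, with $\xi$ a bounded $\mathcal F_s$-measurable vector. Put

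$$\mathcal I=\int_0^T\mathsf e^\top dW,\qquad \mathcal E_\epsilon=\exp\Big(\epsilon\mathcal I-\tfrac{\epsilon^2}2\int_0^T|\mathsf e|^2dt\Big),\qquad \mathcal V(\epsilon)=\sup_w\mathbb E[\mathcal E_\epsilon u(\ell_T^w)].$$

We have $\|\mathcal E_\epsilon-1-\epsilon\mathcal I\|_2=O(\epsilon^2)$. Policies that are $\epsilon^2$-optimal for $\mathcal V(\epsilon)$ are therefore maximizing for $\mathcal V(0)$ as $\epsilon\to0$. Step 1 gives

$$\mathcal V(\epsilon)\le\mathcal V(0)+\epsilon\,\mathbb E[\mathcal I\,u(\ell_T^*)]+o(|\epsilon|).$$

Under $\mathcal E_\epsilon\,d\mathbb P$, the process $W^\epsilon=W-\epsilon\int\mathsf e\,dt$ is a Brownian motion, and it agrees with $W$ up to time $s$. Regard $\pi^*$ as a nonanticipative functional of the Brownian path, and use the policy $\pi^*(W^\epsilon)$. This shows that $\mathcal V(\epsilon)\ge\mathbb E\,u(\ell_T^\epsilon)$, with equality at $\epsilon=0$. Here $(X^\epsilon,\ell^\epsilon)$ solves the factor equation and (2) with $dW$ replaced by $dW+\epsilon\mathsf e\,dt$, while the process $\pi^*$ is held fixed.

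The coefficients have bounded continuous derivatives, so this solution is differentiable in $\epsilon$ in every $L^q$ (Krylov, 1980, Chapter 2). At $\epsilon=0$, variation of constants gives $\dot X_t=J_t\int_0^tJ_v^{-1}a_v\mathsf e_v\,dv$. Integration by parts then gives

$$\dot\ell_T=\int_0^T\mathsf e_t^\top\sigma_t^\top\pi^*_t\,dt+\int_0^T\dot X_t^\top d\Lambda_t=\int_0^T\mathsf e_t^\top\big[\sigma_t^\top\pi_t^*+a_t^\top(J_t^{-1})^\top(\Gamma_T-\Gamma_t)\big]dt.$$

The exponential moments of $\ell_T^\epsilon$ are bounded for $|\epsilon|\le1$, so we may differentiate $\mathbb E\,u(\ell_T^\epsilon)$. Compare the two bounds on $\mathcal V(\epsilon)$ for both signs of $\epsilon$. This gives $\mathbb E[\mathcal I\,u(\ell_T^*)]=\mathbb E[\Psi_T\dot\ell_T]$, that is,

$$\frac1p\,\mathbb E\int_0^T\mathsf e_t^\top\psi_t\,dt=\mathbb E\int_0^T\Psi_t\,\mathsf e_t^\top(\sigma_t^\top\pi^*_t+a_t^\top P_t)\,dt.$$

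Such processes $\mathsf e$ span a dense set of square-integrable predictable processes, so (9) follows.

By (9), $\Psi$ and $\Psi^{-1}$ are regular. The martingale $\mathbb E_t[\Psi_T\Gamma_T]$ belongs to $\mathcal S_2$ by martingale representation and BDG. Hence $P\in\mathcal S_2$.

**Step 3: the first-order condition.** Let $w$ be a continuous-time policy and $\delta=w-\pi^*$. Differentiate the objective along $\pi^*+\epsilon\delta$ at $\epsilon=0+$. Using (9) and $p-\kappa=-\gamma$, we get

$$0\ge\mathbb E\Big[\Psi_T\int_0^T\delta^\top\big((\mu-\kappa\Sigma\pi^*)\,dt+\sigma\,dW\big)\Big]=\mathbb E\int_0^T\Psi_t\,\delta_t^\top\nabla F_t(\pi_t^*)\,dt.$$

Since $w$ is arbitrary and $F_t$ is strongly concave, (4) holds almost everywhere. We use the continuous version of $\pi^*$ defined by (4).

For any position process $w$, put

$$\Phi^w_t=\Psi_t\,e^{p(\ell_t^w-\ell_t^*)},\qquad G_t(y)=F_t(\pi_t^*)-F_t(y).$$

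Then $\Phi_T^w=e^{p\ell_T^w}$, and Itô's formula with (2) and (9) gives

$$d\Phi_t^w=p\,\Phi_t^w\big[(\sigma_t^\top w_t+a_t^\top P_t)^\top dW_t-G_t(w_t)\,dt\big]. \tag{10}$$

**Step 4: uniqueness and feedback form.** If $p=0$, the objective is $\ell_0+\mathbb E\int_0^TF_t(w_t)\,dt$ with $m_t=\mu(X_t)$, and both claims follow.

Suppose $p\ne0$. We have $G_s(y)\ge c|y-\pi_s^*|^2$ on $K$. Multiply (10) by $e^{-p\ell_t^w}/p$, integrate over $[t,T]$, and take expectations. This shows that $\pi^*$ is the unique maximizer of $\mathbb E\,u(\ell^w_T-\ell^w_t)$ on $[t,T]$. The argument remains valid in any larger filtration in which the increments of $W$ after $t$ are Brownian.

Now take two copies of $W|_{[0,t]}$ that have the same $X_t$ and are conditionally independent given it. Continue both with the same independent Brownian increments. The two copies of $\pi^*$ solve the same problem on $[t,T]$, so they agree at time $t$ by uniqueness and continuity. A random variable equal to its conditionally independent copy given $X_t$ is a function of $X_t$. □

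## D EXTENDED RESULTS FOR THEOREMS 4.1 AND 4.3

### D.1 DEFINITIONS

We treat the sampled and averaged policies together. Let $(\bar m_k,\bar\Sigma_k)$ be the coefficients of $\bar F_k$. Let $(F_k^\circ,m_k^\circ,\Sigma_k^\circ,\pi_k^\circ)$ denote either

$$(F_{t_k},m_{t_k},\Sigma_{t_k},\hat\pi_k)\qquad\text{or}\qquad(\bar F_k,\bar m_k,\bar\Sigma_k,\bar\pi_k).$$

In this appendix, $w,r,D,\ell^\circ$, and $\Phi=\Phi^w$ belong to the discrete-time policy $\pi^\circ$. By (7) and (10), $\Phi$ is regular. By (M1), $\max_k|m_k^\circ|$ is tame. Define

$$\beta_k=|\bar m_k-m_k^\circ|+|\bar\Sigma_k-\Sigma_k^\circ|,\qquad \omega_t=|m_t-m_k^\circ|+|\Sigma_t-\Sigma_k^\circ|+|R_t|\quad(t\in I_k).$$

Then $\sup_t\omega_t\le\Xi$ and

$$\int_0^T\omega_t^2\,dt\le\Xi h. \tag{11}$$

For the sampled policy, (11) follows from Lemma B.1 and the bound

$$|m_t-m_{t_k}|+|\Sigma_t-\Sigma_{t_k}|\le\Xi|X_t-X_{t_k}|+C|P_t-P_{t_k}|.$$

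For the averaged policy, use in addition $h|\bar m_k-m_{t_k}|^2\le\mathbb E_k\int_{I_k}|m_t-m_{t_k}|^2dt$, its analogue for $\Sigma$, and (M2).

### D.2 LEMMAS

The first lemma controls the fluctuations of the expected future loss from discrete trading.

**LEMMA D.1** Let $\eta_k=\mathbb E_k\Phi_T-\Phi_{t_k}$. Then

$$\max_k|\eta_k|\le\Xi h,\qquad \sum_k\mathbb E_k|\eta_{k+1}-\eta_k|^2\le\Xi h^2.$$

*Proof.* For $t\in I_k$, put $g_t=F_k^\circ(\pi_k^\circ)-F_k^\circ(w_t)$ and $Q_t=F_t-F_k^\circ$. Then

$$G_t(w_t)-g_t=G_t(\pi_k^\circ)+\big[Q_t(\pi_k^\circ)-Q_t(w_t)\big].$$

The points $\pi_t^*$ and $\pi_k^\circ$ maximize $F_t$ and $F_k^\circ$ on $K$. With strong concavity, this gives

$$c|\pi_t^*-\pi_k^\circ|^2\le G_t(\pi_k^\circ)\le Q_t(\pi_t^*)-Q_t(\pi_k^\circ)\le C\omega_t|\pi_t^*-\pi_k^\circ|.$$

Hence $0\le G_t(\pi_k^\circ)\le C\omega_t^2$. By Lemma B.2, the bracket has absolute value at most $\Xi\omega_t|R_t|$, and $|g_t|\le\Xi|R_t|$. Therefore

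$$|G_t(w_t)-g_t|\le\Xi\omega_t^2,\qquad |G_t(w_t)|\le\Xi\omega_t. \tag{12}$$

The process $\Phi g$ is regular and starts from zero on each $I_k$. Lemma B.1 gives $|\mathbb E_k[\Phi_tg_t]|\le\Xi h$. Set $d_k=\mathbb E_k[\Phi_{t_{k+1}}-\Phi_{t_k}]$. By (10) and (12),

$$|d_k|\le\Xi h^2+\mathbb E_k\Big[\Xi\int_{I_k}\omega_t^2\,dt\Big].$$

By (11) and (M2), $\sum_k|d_k|\le\Xi h$.

Finally, $\eta_k=\mathcal M_k-\sum_{j<k}d_j$, where $\mathcal M_k=\mathbb E_k\sum_{j<M}d_j$ is a martingale with $|\mathcal M_M|\le\Xi h$. Thus (M1) gives the first claim. By (M3), $\sum_k|\eta_{k+1}-\eta_k|^2\le\Xi h^2$, and (M2) gives the second claim. □

The next lemma estimates the gradient and Hessian of the performance with respect to one trading decision.

**LEMMA D.2** Let $v_k=\mathbb E_k[\Phi_T\mathbf r_k]-h\Phi_{t_k}\nabla F_k^\circ(\pi_k^\circ)$. Then

$$\frac1h\sum_k|v_k|^2\le\Xi\Big(h^2+h\sum_k\beta_k^2\Big),\qquad \big|\mathbb E_k[\Phi_T\mathbf r_k\mathbf r_k^\top]-h\Phi_{t_k}\Sigma_{t_k}\big|\le\Xi h^{3/2}.$$

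*Proof.* Since $\mathbb E_{k+1}\Phi_T=\Phi_{t_{k+1}}+\eta_{k+1}$,

$$\mathbb E_k[\Phi_T\mathbf r_k]=\mathbb E_k[\Phi_{t_{k+1}}\mathbf r_k]+\eta_k\mathbb E_k\mathbf r_k+\mathbb E_k[(\eta_{k+1}-\eta_k)\mathbf r_k].$$

By Lemmas B.1 and D.1, the second term has norm at most $\Xi h^2$. By Cauchy–Schwarz, the third has squared norm at most $\Xi h\,\mathbb E_k|\eta_{k+1}-\eta_k|^2$.

The first term is the conditional expectation of the integral over $I_k$ of the drift of $\Phi r$. By (6) and (10), this drift is

$$\Phi_t\big[D_t\nabla F_t(w_t)-p\,G_t(w_t)\,r_t\big]=\Phi_tD_t\nabla F_k^\circ(w_t)+\Phi_{t_k}\nabla Q_t(\pi_k^\circ)+\varrho_t.$$

Lemma B.2 and (12) bound the remainder:

$$|\varrho_t|\le\Xi\,\omega_t\big(|\Phi_t-\Phi_{t_k}|+|R_t|\big).$$

We estimate the three contributions in turn.

- The process $\Phi D\nabla F_k^\circ(w)$ is regular. By Lemma B.1, it contributes $h\Phi_{t_k}\nabla F_k^\circ(\pi_k^\circ)$, with error at most $\Xi h^2$.
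- The next term contributes $h\Phi_{t_k}\nabla(\bar F_k-F_k^\circ)(\pi_k^\circ)$, whose norm is at most $\Xi h\beta_k$.
- By Cauchy–Schwarz and Lemma B.1, $|\mathbb E_k\int_{I_k}\varrho_t\,dt|^2\le\Xi h^2\,\mathbb E_k\int_{I_k}\omega_t^2\,dt$.

Altogether,

$$|v_k|^2\le\Xi\Big(h^4+h^2\beta_k^2+h^2\,\mathbb E_k\int_{I_k}\omega_t^2\,dt+h\,\mathbb E_k|\eta_{k+1}-\eta_k|^2\Big).$$

Sum over $k$ and use (11), (M2), and Lemma D.1. This proves the first claim.

For the second claim, the conditional $L^2$ norm of $\Phi_{t_{k+1}}+\eta_{k+1}-\Phi_{t_k}$ is at most $\Xi\sqrt h$, and $\mathbb E_k|\mathbf r_k|^4\le\Xi h^2$. Replacing $\Phi_T$ by $\Phi_{t_k}$ therefore costs at most $\Xi h^{3/2}$. Moreover,

$$|D_t\sigma_t-\sigma_{t_k}|\le\Xi\big(|R_t|+|X_t-X_{t_k}|\big).$$

By (6), the conditional $L^2$ norm of $\mathbf r_k-\sigma_{t_k}(W_{t_{k+1}}-W_{t_k})$ is then at most $\Xi h$. Hence $|\mathbb E_k[\mathbf r_k\mathbf r_k^\top]-h\Sigma_{t_k}|\le\Xi h^{3/2}$. □

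**LEMMA D.3** Every discrete-time policy $\pi$ satisfies

$$V(\pi)-V(\pi^\circ)\le C\Big(h^2+\Big\|h\sum_k\beta_k^2\Big\|_2\Big)-c\operatorname{dist}(\pi,\pi^\circ)^2.$$

*Proof.* Let $f(y)=u(\log(1+y))$ if $\kappa=1$, and $f(y)=u(y)$ if $\kappa=0$. Replace $\pi^\circ$ by $\pi$ one period at a time, starting with the first. Since $u(x+y)-u(x+y')=e^{px}(u(y)-u(y'))$, we obtain $V(\pi)-V(\pi^\circ)=\mathbb E\sum_kA_k$, where

$$A_k=e^{p\ell^\pi_{t_k}}\,\mathbb E_k\Big[e^{p(\ell_T^\circ-\ell^\circ_{t_{k+1}})}\big(f(\pi_k^\top\mathbf R_k)-f(\pi_k^{\circ\top}\mathbf R_k)\big)\Big].$$

Both $|f(y^\top\mathbf R_k)|$ and $|f'''(y^\top\mathbf R_k)|$ are at most $\Xi$, uniformly over $y\in K$. For $\kappa=1$, this holds because $1/\Xi\le1+y^\top\mathbf R_k\le\Xi$. For $\kappa=0$, it holds because $y^\top\mathbf R_k\ge-C$. Together with (7), this gives $|A_k|\le\Xi$.

Put $\delta_k=\pi_k-\pi_k^\circ$ and $\rho_k=e^{p(\ell^\pi_{t_k}-\ell^\circ_{t_k})}$. At $y=\pi_k^{\circ\top}\mathbf R_k$, we have

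$$f'(y)=\frac{e^{p(\ell^\circ_{t_{k+1}}-\ell^\circ_{t_k})}}{1+\kappa y},\qquad f''(y)=-\frac{\gamma f'(y)}{1+\kappa y}.$$

Taylor's formula and the boundedness of $K$ give

$$A_k\le\rho_k\Big(\delta_k^\top\mathbb E_k[\Phi_T\mathbf r_k]-\tfrac\gamma2\,\delta_k^\top\mathbb E_k[\Phi_T\mathbf r_k\mathbf r_k^\top]\,\delta_k\Big)+\Xi h^{3/2}|\delta_k|^2.$$

Since $\pi_k^\circ$ maximizes $F_k^\circ$ on $K$, we have $\delta_k^\top\nabla F_k^\circ(\pi_k^\circ)\le0$. On $\Omega_1$, the variables $\rho_k$, $\rho_k^{-1}$, and $\Phi_{t_k}^{-1}$ are at most $\Xi$, by (7). Lemma D.2 therefore gives one tame variable $\Xi_1\ge1$ such that, on $\Omega_1$ and for all $k$,

$$A_k\le\Xi_1|v_k||\delta_k|-h\big(3\Xi_1^{-1}-\Xi_1\sqrt h\big)|\delta_k|^2.$$

On $\Omega_2=\Omega_1\cap\{\Xi_1^2\sqrt h\le1\}$, Young's inequality yields

$$\sum_kA_k\le\frac{\Xi_1^3}{4h}\sum_k|v_k|^2-\Xi_1^{-1}h\sum_k|\delta_k|^2.$$

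This inequality is pathwise, so $\Omega_2$ need not be adapted.

By Lemma B.2 and Markov's inequality, $\mathbb P(\Omega_2^c)\le Ch^6$. Also $\sum_k|A_k|\le\Xi/h$ and $h\sum_k|\delta_k|^2\le C$. The event $\Omega_2^c$ thus contributes at most $Ch^2$ in expectation. Using Lemma D.2, we get

$$V(\pi)-V(\pi^\circ)\le C\Big(h^2+\Big\|h\sum_k\beta_k^2\Big\|_2\Big)-\mathbb E\Big[\Xi_1^{-1}h\sum_k|\delta_k|^2\Big].$$

By Cauchy–Schwarz, the last expectation is at least $\operatorname{dist}(\pi,\pi^\circ)^2/\mathbb E\,\Xi_1$. □

So far we have used only Assumption 2.1.

**LEMMA D.4** Under Assumption 2.2, the sampled policy satisfies $h\sum_k\beta_k^2\le\Xi h^{1+\alpha}$.

*Proof.* Let $\zeta$ be one of $\mu,\Sigma,\sigma a^\top$, and write $\zeta_t=\zeta(X_t)$. The first-order Taylor remainder of $\zeta$ at $X_{t_k}$ is at most $C|X_t-X_{t_k}|^{1+\alpha}$. Lemma B.1 gives, for $t\in I_k$,

$$|\mathbb E_k[\zeta_t-\zeta_{t_k}]|\le\Xi h^{(1+\alpha)/2},\qquad \mathbb E_k|\zeta_t-\zeta_{t_k}|^2\le\Xi h. \tag{13}$$

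For $\zeta=\sigma a^\top$, write

$$\zeta_tP_t-\zeta_{t_k}P_{t_k}=(\zeta_t-\zeta_{t_k})P_{t_k}+\zeta_{t_k}(P_t-P_{t_k})+(\zeta_t-\zeta_{t_k})(P_t-P_{t_k}).$$

Let $\mathsf b$ be the drift of $P$. Apply $h^{-1}\mathbb E_k\int_{I_k}dt$, and use (13) and Cauchy–Schwarz. This gives

$$\beta_k^2\le\Xi\Big(h^{1+\alpha}+h\,\mathbb E_k\int_{I_k}|\mathsf b_t|^2dt+\mathbb E_k\int_{I_k}|P_t-P_{t_k}|^2dt\Big).$$

Multiply by $h$ and sum over $k$. Since $P\in\mathcal S_2$, the last two terms contribute at most $\Xi h^2$, by Lemma B.1 and (M2). □

### D.3 PROOFS

*Proof of Theorem 4.3.* Apply Lemma D.3 to the averaged policy, for which $\beta_k=0$. □

*Proof of Theorem 4.1.* By Lemmas D.3 and D.4, every discrete-time policy satisfies

$$V(\pi)\le V(\hat\pi)+Ch^{1+\alpha}-c\operatorname{dist}(\pi,\hat\pi)^2. \tag{14}$$

In particular, $V_h^*\le V(\hat\pi)+Ch^{1+\alpha}$. For $\theta\in\mathcal A$, Assumption 3.3 and the definition of $H$ give

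$$(1-\lambda)\big(V(\hat\pi)-V(\theta)\big)\le H(\theta^*)-H(\theta)+\lambda\varepsilon_L.$$

Combining these inequalities, we obtain

$$\max\Big\{V_h^*-V(\theta),\ c\operatorname{dist}(\pi^\theta,\hat\pi)^2\Big\}\le Ch^{1+\alpha}+\frac{H(\theta^*)-H(\theta)+\lambda\varepsilon_L}{1-\lambda}. \tag{15}$$

At $\theta=\theta_h^*$, we have $H(\theta^*)-H(\theta)\le0$. This proves the first claim.

For the loss (5), no $\mathcal F_{t_k}$-measurable predictor does better than the conditional mean. By (13),

$$\varepsilon_L\le\frac1M\sum_k\mathbb E\big|\mathbb E_k[\log S_{t_{k+1}}-\log S_{t_k}]-\chi_k(\theta^*)\big|^2\le Ch^{3+\alpha}.$$

The last claim follows. □

## E EXTENDED RESULTS FOR THEOREM 4.2

### E.1 PROOF

Take $X=W^2$ and $dS_t/S_t=\gamma\varphi(X_t)\,dt+dW^1_t$, where $W=(W^1,W^2)$ and

$$\varphi(x)=\frac12+\frac18\sum_{n\ge1}\varphi_n\cos(nx).$$

Choose the coefficients as follows, with all others equal to zero.

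- If $\alpha<1$, let $\varphi_n=n^{-1-\alpha}$ for $n=1,2,4,8,\dots$.
- If $\alpha=1$, let $\varphi_1=1$ and $\varphi_{n_0}=1/n_0$, for an integer $n_0\ge2$ fixed below.

In both cases $\sum_n\varphi_n\le2$, so $1/4\le\varphi\le3/4$. For $\alpha<1$,

$$|\varphi'(x)-\varphi'(y)|\le\sum_{j\ge0}2^{-j\alpha}\min\{2,2^j|x-y|\}\le C|x-y|^\alpha.$$

Thus Assumptions 2.1 and 2.2 hold. Since $\sigma a^\top=0$, formula (4) gives $\pi_t^*=\varphi(X_t)$. The averaged policy is

$$\bar\pi_k=\frac12+\frac18\sum_n\varphi_n\,\tau(n^2h)\cos(nX_{t_k}),\qquad \tau(s)=\int_0^1e^{-sy/2}\,dy.$$

Let $\pi$ be as in the theorem. Then $\bar\pi_k-\pi_k=q_k(X_{t_k})$, where $q_k$ is $2\pi$-periodic with $n$th cosine coefficient $\varphi_n(\tau(n^2h)-s_k)/8$.

Fix $n$ with $2\le n\le h^{-1/2}$. The $L^1$ norm of $q_k$ bounds each of its Fourier coefficients. Comparing frequencies $1$ and $n$ eliminates $s_k$ and gives

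$$\int_0^{2\pi}|q_k(x)|\,dx\ge c\,\varphi_n\big(\tau(h)-\tau(n^2h)\big)\ge c\,\varphi_nn^2h.$$

The last step uses that $-\tau'$ has a positive lower bound on $[0,1]$.

For $t\in[T/2,T]$, the density of $X_t$ modulo $2\pi$ has a positive lower bound depending only on $T$. Hence, for small $h$,

$$\operatorname{dist}(\pi,\bar\pi)\ge T^{-1/2}h\sum_k\mathbb E|q_k(X_{t_k})|\ge c\,\varphi_nn^2h.$$

Theorem 4.3 now yields

$$V_h^*-V(\pi)\ge V(\bar\pi)-V(\pi)\ge\big(c\,\varphi_n^2n^4-C\big)h^2. \tag{16}$$

If $\alpha<1$, choose a power of two $n\in(h^{-1/2}/2,\,h^{-1/2}]$. The right side of (16) is at least $ch^{1+\alpha}-Ch^2$, which proves the claim for small $h$.

If $\alpha=1$, then $|\varphi'|\le1/4$ for every $n_0$. The constants in Theorem 4.3 involve no second derivatives, so those in (16) do not depend on $n_0$. Fix $n_0$ with $cn_0^2\ge C+1$ and take $n=n_0$. The gap is then at least $h^2$ for all small $h$. □

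### E.2 NECESSITY OF THE CONSTRAINED FORM

**REMARK E.1** Consider power utility in the Kim–Omberg market $dS/S=X\,dt+dW^1$, $dX=-X\,dt+dW^2$, with the factor observed exactly. The unconstrained functional form is $\pi_k=s_kX_{t_k}+s_k'$. For $k\ge1$, the variable $X_{t_k}$ is a nondegenerate Gaussian, so Proposition 3.1 forces $s_k=0$. Every admissible policy of this form is therefore deterministic.

On the other hand, $\hat\pi_k=\min\{1,X_{t_k}^+/\gamma\}$. For $t_k\ge T/2$, it takes each of the values $0$ and $1$ with probability bounded below. Thus $\operatorname{dist}(\pi,\hat\pi)\ge c$, and (14) gives $V_h^*-V(\pi)\ge c-Ch^2$. So the admissibility assumption behind (1) cannot be removed without changing the functional form.

## F PROOF OF THEOREM 4.4

We recall the argument of Lacoste-Julien et al. (2012). Let $e_n=\mathbb E|\theta_n-\theta^\dagger|^2$. Nonexpansiveness of the projection, unbiasedness, and strong concavity give

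$$\mathbb E[H(\theta^\dagger)-H(\theta_n)]\le\frac{C_1+C_2/B}{\nu(n+1)}+\frac{\nu(n-1)}4e_n-\frac{\nu(n+1)}4e_{n+1}.$$

Multiply by $n$ and sum over $n\le N$. The last two terms telescope to a nonpositive quantity. By concavity,

$$\mathbb E[H(\theta^\dagger)-H(\bar\theta)]\le\frac{2(C_1+C_2/B)}{\nu(N+1)}.$$

Apply (15) at $\theta=\bar\theta$ and take expectations over the training data. □
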